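# A Critical Tail Index for Distributed Non-Smooth and Weakly Convex Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When subgradient noise has only a moment of order $p\in(1,2)$, a single agent needs on the order of $\varepsilon^{-3-1/(p-1)}$ iterations to find an $\varepsilon$-stationary point of a weakly convex function. Without noise, $\varepsilon^{-4}$ iterations suffice. This paper asks whether agents that share an objective, and average with their neighbors once per iteration, can recover the difference. We first show that the clipped and projected method of Hu et al. cannot do so on any network. We then replace its projection by a penalty and show that the answer depends on the dimension of the network. On $d$-dimensional tori, with the best size and the best constant parameters, the worst-case complexity has exact order
$$\varepsilon^{-4}+\varepsilon^{-3-\frac{2}{(d+2)(p-1)}}.$$
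The noise-free order is therefore restored if and only if $p\ge (d+4)/(d+2)$. For rings the critical index is $5/3$. From this index upward, the noise-free order is restored on every connected network of suitable size whose weights are bounded below. The upper bounds also cover different local objectives.

## 1 INTRODUCTION

In a distributed subgradient method, each agent averages the states of its neighbors and then takes a step using its own data [1]. Many non-smooth losses, including that of robust phase retrieval, are weakly convex. For such losses, progress is measured by the gradient of the Moreau envelope. Under bounded variance, the stochastic subgradient method reduces this gradient to $\varepsilon$ in $\mathcal O(\varepsilon^{-4})$ iterations [2]. A networked version was analyzed in [3].

Gradient noise in learning problems may have only a moment of order $p<2$, and clipping is the usual remedy. For smooth non-convex problems, the authors in [4] obtained the complexity $\varepsilon^{-(3p-2)/(p-1)}=\varepsilon^{-3-1/(p-1)}$ and a matching lower bound. Weakly convex problems with one agent were studied in [5], and the same exponent is reported for them in [6, Table 77].

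Hu, Sun, Chen, Wang and Wang [7] combined averaging, clipping and projection, and proved convergence for non-smooth weakly convex problems over a network. Their bound does not improve with the number $N$ of agents. For smooth costs, decentralized methods with optimal or nearly optimal rates under heavy tails were given in [8, 9, 10]. Smoothness makes the cost of disagreement quadratic in the step size. Without it, the usual consensus estimate is linear in the step size, and the inverse spectral gap multiplies the term $\varepsilon^{-4}$. Such an estimate cannot reach the noise-free order on a growing ring.

Several works look beyond the spectral gap. The authors in [11] introduced an effective number of neighbors for smooth problems with finite variance. For non-smooth convex problems, [12] and [13] moved the effect of the network into lower-order or transient terms. Moment conditions that depend on a lattice dimension appear in [14] for linear averaging processes. The heavy tails that decentralized SGD itself generates were studied in [15]. To our knowledge, it has not been asked which networks remove the cost of heavy tails in non-smooth optimization. Our contributions are as follows.

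(1) We show that, with constant parameters, the update law of [7] has no better worst-case order than a single agent, even on the complete graph. The cause is that each agent projects before its noise has been averaged.

(2) For a penalized update law we prove the complexity
$$\varepsilon^{-4}+\varepsilon^{-3-\frac{2}{(d+2)(p-1)}}+\frac{\varepsilon^{-3-\frac1{p-1}}}{N}+\frac{\varepsilon^{-2}+\zeta^2\varepsilon^{-4}}{1-\lambda}.$$
Here $d$ is the dimension of the network, $1-\lambda$ is its spectral gap, and $\zeta$ measures how much the local objectives differ. Unlike [8, 9, 10], the result needs no smoothness. Unlike [5, 6, 7], it gives a speedup in $N$.

(3) We prove that each of the first three terms is necessary for this update law on tori. This identifies the critical tail index $(d+4)/(d+2)$.

## 2 NOTATIONS AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P_\Omega$ for the projection onto $\Omega$, and $a_\pm=\max\{\pm a,0\}$. For an array $X=(X_1,\dots,X_N)$ of vectors in $\mathbb R^n$, let $\bar X=\frac1N\sum_iX_i$ and
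$$\langle X,Y\rangle_N=\frac1N\sum_i\langle X_i,Y_i\rangle,\quad |X|_2^2=\langle X,X\rangle_N,\quad |X|_1=\frac1N\sum_i\|X_i\|,\quad |X|_\infty=\max_i\|X_i\|.$$
Matrices of size $N\times N$ act on the agent index, and $\delta_j$ is the $j$-th basis vector of $\mathbb R^N$. The positive constants $c,C$ may change from line to line.

### 2.1 Network

A doubly stochastic matrix $A=[a_{i,j}]$ is *$\eta$-admissible* if its graph is strongly connected and all its diagonal entries and all its positive entries are at least $\eta>0$. Put
$$W=A-\tfrac1N\mathbf 1\mathbf 1^\top,\qquad \lambda=\|W\|,\qquad \pi(t)=\max_j\|W^t\delta_j\|^2 .$$
Thus $\pi(t)$ is the energy that remains of a unit disturbance after $t$ rounds of averaging. We say that $A$ has *dimension $d>0$ with constant $C_A\ge1$* if
$$\pi(t)\le C_A(1+t)^{-d/2}\qquad\text{for all integers }t\ge0. \tag{1}$$
This notion is useful when $C_A$ does not depend on $N$. Throughout,
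$$\theta=\frac2{d+2},\qquad p_d=1+\theta=\frac{d+4}{d+2}.$$

The *ring* on $\ell\ge3$ nodes gives weight $1/3$ to each node and to its two neighbors, as in the experiment of [7]. The *$d$-torus* of side $\ell$ is the $d$-fold Kronecker power of the ring matrix, so $N=\ell^d$. *Exact averaging*, $A=\mathbf 1\mathbf 1^\top/N$, has $\lambda=0$ and satisfies (1) with $C_A=1$ for every $d$.

The following random walk estimates are standard. Part (a) uses the argument of Nash [16].

**Lemma 1.**

(a) Every $\eta$-admissible matrix has dimension $1$ with constant $6/\eta$, and $1-\lambda\ge\eta^2/(2N^2)$.

(b) The $d$-torus has dimension $d$ with a constant depending only on $d$, and $1-\lambda\ge1/(18\ell^2)$.

(c) There is $c_1=c_1(d)\in(0,1]$ such that the following holds on the $d$-torus. For $t\ge1$, $V=\min\{N,t^{d/2}\}$ and every $i$, at least $c_1tV$ pairs $(r,j)$ with $1\le r\le t$ satisfy $[A^r]_{i,j}\ge c_1/V$.

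*Proof:* See Appendix A. □

### 2.2 Weak Convexity

A function $f:\mathbb R^n\to\mathbb R$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. The subdifferentials of such functions obey the sum rule of convex analysis, and
$$\langle s-s',x-x'\rangle\ge-\rho\|x-x'\|^2\qquad\text{for }s\in\partial f(x),\ s'\in\partial f(x'). \tag{2}$$

### 2.3 Moreau Envelope and Proximal Mapping

Let $\Omega$ be closed and convex, and fix $\mu>0$ with $\mu\rho\le1/4$. Define
$$\varphi_\mu(x)=\min_{y\in\Omega}\Big\{f(y)+\frac1{2\mu}\|y-x\|^2\Big\},$$
and let $\hat x$ be the minimizer. Then $\nabla\varphi_\mu(x)=(x-\hat x)/\mu$; see [2]. The optimality condition reads
$$\nabla\varphi_\mu(x)=s+\omega,\qquad s\in\partial f(\hat x),\quad \omega\text{ normal to }\Omega\text{ at }\hat x. \tag{3}$$
Using $\hat x$ as a trial point for $x'$ gives
$$\varphi_\mu(x')\le\varphi_\mu(x)+\langle\nabla\varphi_\mu(x),x'-x\rangle+\frac1{2\mu}\|x'-x\|^2. \tag{4}$$

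Suppose that the subgradients of $f$ on $\Omega$ have norm at most $L$. By (3), $\hat x=\mathcal P_\Omega[x-\mu s]$. Since $\mathcal P_\Omega$ is nonexpansive,
$$\|\mathcal P_\Omega[x]-\hat x\|\le\mu\min\{L,\|\nabla\varphi_\mu(x)\|\}. \tag{5}$$
We measure stationarity by
$$S(x)=\min\big\{\|\nabla\varphi_\mu(x)\|^2,\ L\|\nabla\varphi_\mu(x)\|\big\}.$$
For $x\in\Omega$, (5) shows that $S(x)=\|\nabla\varphi_\mu(x)\|^2$, which is the measure used in [2, 3, 7]. For any $x$ and any $\varepsilon\le L$, the inequality $S(x)\le\varepsilon^2$ is equivalent to $\|\nabla\varphi_\mu(x)\|\le\varepsilon$.

## 3 PROBLEM FORMULATION

A network of $N$ agents is to solve
$$\min_{x\in\Omega}f(x)=\frac1N\sum_{i=1}^Nf_i(x)$$
under the following assumptions.

**Assumption 1.** The agents communicate through a fixed $\eta$-admissible matrix $A$ that satisfies (1).

**Assumption 2.** The set $\Omega\subseteq\mathbb R^n$ is closed and convex. All agents start from the same point $x^0\in\Omega$, and $f(x^0)-\inf_\Omega f\le\Delta$.

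**Assumption 3.** Each $f_i$ is $\rho$-weakly convex, and its subgradients at points of $\Omega$ have norm at most $L$.

**Assumption 4.** For every $x\in\Omega$ and $s\in\partial f(x)$, there are $s_i\in\partial f_i(x)$ with mean $s$ such that $\frac1N\sum_i\|s_i-s\|^2\le\zeta^2$.

**Remark 1.** By the sum rule, Assumption 4 always holds with $\zeta=L$. It holds with $\zeta=0$ when the agents share an objective, for example when they sample from the same population.

## 4 ALGORITHM DESIGN

This section describes the two update laws, states the lemmas, and then gives the upper and lower bounds.

### 4.1 Algorithm

Fix a step size $\alpha>0$ and a clipping threshold $\tau>0$. At iteration $k$, agent $i$ computes
$$v_{i,k}=\sum_ja_{i,j}x_{j,k},\qquad u_{i,k}=\mathcal P_\Omega[v_{i,k}].$$
It draws a stochastic subgradient $g_{i,k}$ at $u_{i,k}$ and sets $\hat g_{i,k}=\min\{1,\tau/\|g_{i,k}\|\}\,g_{i,k}$. The projected law of [7], for which $u_{i,k}=v_{i,k}$, is
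$$x_{i,k+1}=\mathcal P_\Omega[v_{i,k}-\alpha\hat g_{i,k}]. \tag{P}$$
We compare it with the penalized law
$$x_{i,k+1}=v_{i,k}-\alpha\big(\hat g_{i,k}+4L\nu_{i,k}\big). \tag{Q}$$
Here $\nu_{i,k}$ is the unit vector along $v_{i,k}-u_{i,k}$, and $\nu_{i,k}=0$ if $v_{i,k}\in\Omega$.

Under (Q) the states may leave $\Omega$, but the oracle is only queried in $\Omega$. This treatment of constraints follows the reduction of Cutkosky and Orabona [17]. When $\Omega=\mathbb R^n$, both laws are clipped decentralized SGD.

Let $\mathcal F_k$ be the history before the samples of iteration $k$ are drawn, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$.

**Assumption 5.** Given $\mathcal F_k$, the vectors $g_{1,k},\dots,g_{N,k}$ are independent. For some $p\in(1,2]$,
$$G_{i,k}:=\mathbb E_kg_{i,k}\in\partial f_i(u_{i,k}),\qquad \mathbb E_k\|g_{i,k}-G_{i,k}\|^p\le L^p .$$

**Remark 2.** We use one constant for the subgradients and the noise, enlarging $L$ if necessary. Independence across agents is not assumed in [7]. Some such condition is needed for a speedup, since otherwise all agents could receive the same sample.

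Define
$$B_{i,k}=\mathbb E_k\hat g_{i,k}-G_{i,k},\qquad e_{i,k}=\hat g_{i,k}-\mathbb E_k\hat g_{i,k},$$
$$H_{i,k}=G_{i,k}+4L\nu_{i,k},\qquad U_{i,k}=H_{i,k}+B_{i,k}.$$
In array form, (Q) becomes
$$x_{k+1}=v_k-\alpha(U_k+e_k),\qquad v_k=Ax_k. \tag{6}$$
The disagreement is $D_{i,k}=v_{i,k}-\bar x_k$. The quantity to be bounded is
$$S_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\,S(\bar x_k).$$

### 4.2 Some Technical Lemmas

The first lemma collects the usual clipping estimates; compare [4] and [7, Lemma 3].

**Lemma 2.** Let $b=2L(L/\tau)^{p-1}$ and suppose that $b\le L/4$. Under Assumptions 3 and 5, we have $\|B_{i,k}\|\le b$, $|U_k|_\infty\le6L$ and
$$\mathbb E_k\|e_{i,k}\|^r\le(2L)^r(\tau/L)^{(r-p)_+}\qquad\text{for }1\le r\le2 .$$

*Proof:* See Appendix B. □

The next lemma is the main tool. It bounds the inner product of the disagreement with the drift, which can be much smaller than the product of their norms. For $a\ge0$, define
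$$\Theta(a)=\min_{t\in\{0,1,2,\dots\}}\big\{Lta+\pi(t)a^2\big\}.$$
In the proof, a noise sample of size $a$ is set aside for $t$ rounds at a cost of $La$ per round. Its energy is counted only afterwards, when averaging has reduced it to $\pi(t)a^2$. Taking $t=\lfloor(a/L)^\theta\rfloor$ in (1) gives
$$\Theta(a)\le2C_AL^2(a/L)^{p_d}. \tag{7}$$
So the moment of order $p_d$ takes the place of the variance.

**Lemma 3.** Consider any recursion of the form (6) that starts from a common point. Suppose that $U_k$ is $\mathcal F_k$-measurable with $|U_k|_\infty\le6L$. Suppose that the $e_{i,k}$ are bounded and $\mathcal F_{k+1}$-measurable, that they are centered and independent given $\mathcal F_k$, and that
$$\mathbb E_k\|e_{i,k}\|\le2L,\qquad \mathbb E_k\Theta(\|e_{i,k}\|)\le\Lambda .$$
Then there is a decomposition $D_k=\alpha(Y_k+Z_k)$ such that
$$\mathcal W_k:=\frac1\alpha\langle U_k,D_k\rangle_N+\frac{1-\lambda}2|Y_k|_2^2+7L|Z_k|_1$$
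satisfies $\sum_{k<T}\mathbb E\,\mathcal W_k\le CT(L^2+\Lambda)$ for all $T$. The constant $C$ is absolute.

*Proof:* See Appendix C. □

**Remark 3.** Auxiliary sequences that postpone part of an update are familiar from perturbed-iterate and error-feedback analyses [18, 19]. Splitting a variable by magnitude between two norms is the device of Marcinkiewicz interpolation. Here the delay of each sample is chosen from its size and from $\pi$. It appears only in the proof.

The last lemma relates the drift to stationarity.

**Lemma 4.** Let Assumptions 2–5 hold and put $w_k=\nabla\varphi_\mu(\bar x_k)$. For every decomposition $D_k=y+z$,
$$\mu\langle\bar H_k,w_k\rangle+\langle H_k,D_k\rangle_N\ge\frac\mu2S(\bar x_k)-2\rho|y|_2^2-\zeta|y|_2-6L|z|_1 .$$

*Proof:* See Appendix D. □

### 4.3 Convergence Analysis and Main Results

Set
$$\Gamma=L^2\Big(C_A(\tau/L)^{(p_d-p)_+}+\frac{(\tau/L)^{2-p}}N\Big).$$

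**Theorem 1.** Let Assumptions 1–5 hold, with $b\le L/4$ and $\alpha\le\mu(1-\lambda)/2$. Then (Q) satisfies
$$S_T\le\frac{4\Delta}{\alpha T}+8b^2+\frac{C\alpha}\mu\Big(\Gamma+\frac{\zeta^2}{1-\lambda}\Big) \tag{8}$$
with an absolute constant $C$. In particular, let $L=\Delta=\mu=1$ and $0<\varepsilon\le1$. For suitable $\alpha$ and $\tau$, we have $S_T\le\varepsilon^2$ whenever
$$T\ge C(p,C_A)\Big(\varepsilon^{-4}+\varepsilon^{-3-\frac\theta{p-1}}+\frac{\varepsilon^{-3-\frac1{p-1}}}N+\frac{\varepsilon^{-2}+\zeta^2\varepsilon^{-4}}{1-\lambda}\Big). \tag{9}$$

*Proof:* See Appendix E. □

For a shared convex objective, the spectral gap disappears and the guarantee concerns the agents' own query points.

**Theorem 2.** Let Assumptions 1–3 and 5 hold with $b\le L/4$. Suppose that $f_1=\dots=f_N$ is convex and that $\Omega$ has diameter $D_\Omega<\infty$. For every $\alpha>0$, (Q) satisfies
$$\frac1{NT}\sum_{k<T}\sum_i\mathbb Ef(u_{i,k})-\min_\Omega f\le\frac{D_\Omega^2}{2\alpha T}+bD_\Omega+C\alpha\Gamma .$$

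*Proof:* See Appendix E. □

We now turn to lower bounds. Call an instance *normalized* if $f_1=\dots=f_N$ and Assumptions 2, 3 and 5 hold with $L=\Delta=\mu=1$ and $\rho=1/4$. Let $T_{\rm P}(\varepsilon,A)$ be the least $T$ for which some $\alpha>0$ and $\tau\in(0,\infty]$ make (P) achieve $S_T\le\varepsilon^2$ on all normalized instances. Define $T_{\rm Q}(\varepsilon,A)$ in the same way for (Q).

**Theorem 3.** There are $c,\varepsilon_0>0$, depending only on $p$ and, in (b), on $d$, such that the following hold for $\varepsilon\le\varepsilon_0$.

(a) For every $N$ and every doubly stochastic $A$,
$$T_{\rm P}(\varepsilon,A)\ge c\,\varepsilon^{-3-\frac1{p-1}} .$$

(b) On the $d$-torus of any side,
$$T_{\rm Q}(\varepsilon,A)\ge c\Big(\varepsilon^{-4}+\varepsilon^{-3-\frac\theta{p-1}}+\frac{\varepsilon^{-3-\frac1{p-1}}}N\Big).$$

(c) For exact averaging, the bound in (b) holds without its middle term.

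*Proof:* See Appendix F. □

**Remark 4.** The hard instances are convex and piecewise linear, have $n\le2$, and use additive i.i.d. noise. Those for (b) and (c) are unconstrained, so these bounds are not caused by the penalty. All of them can also be placed in compact sets, as [7] requires.

Theorems 1 and 3 together answer the question of the introduction.

**Corollary 1 (critical tail index).**

(a) On the $d$-torus, the bound of Theorem 3(b) is attained up to a constant whenever $\ell^2\le\varepsilon^{-2}+\varepsilon^{-1-\theta/(p-1)}$. Moreover, as $\varepsilon\to0$,
$$\min_{\ell\ge3}T_{\rm Q}(\varepsilon,A)\asymp\varepsilon^{-4}+\varepsilon^{-3-\frac2{(d+2)(p-1)}} .$$
This is $\mathcal O(\varepsilon^{-4})$ if and only if $p\ge(d+4)/(d+2)$.

(b) If $p\ge5/3$, then every $\eta$-admissible network with $N\le1/\varepsilon$ satisfies
$$T_{\rm Q}(\varepsilon,A)\le C(p,\eta)\Big(\varepsilon^{-4}+\frac{\varepsilon^{-3-\frac1{p-1}}}N\Big),$$
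which is the order for exact averaging. In particular, $\lceil\varepsilon^{-1/2}\rceil$ agents restore the order $\varepsilon^{-4}$ for small $\varepsilon$. For every $p<5/3$, both claims fail on rings.

*Proof:* See Appendix G. □

## 5 AN EXAMPLE

Consider a streaming version of the phase retrieval problem in [7]. Each agent draws fresh pairs $(w,y)$ from a common distribution, $\Omega$ is the unit ball, and
$$f(x)=\mathbb E\,|\langle w,x\rangle^2-y| .$$
Suppose that $\mathbb E|y|<\infty$ and $\mathbb E\|w\|^{2p}<\infty$. The sample subgradient $2\langle w,x\rangle\,\mathrm{sign}(\langle w,x\rangle^2-y)\,w$ has norm at most $2\|w\|^2$ on $\Omega$. Hence Theorem 1 applies with
$$\rho=2\|\mathbb Eww^\top\|,\qquad L=4(\mathbb E\|w\|^{2p})^{1/p},\qquad \zeta=0 .$$

The table lists the exponent of $1/\varepsilon$ in the worst-case complexity, with the best number of agents. The rows for (Q) are exact for the normalized class and are upper bounds for this example.

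| Update law and network | $p=5/3$ | $p=3/2$ | $p=4/3$ |
|---|---|---|---|
| (P), any network | $\ge9/2$ | $\ge5$ | $\ge6$ |
| (Q), ring | $4$ | $13/3$ | $5$ |
| (Q), 2-torus | $4$ | $4$ | $9/2$ |
| (Q), 4-torus | $4$ | $4$ | $4$ |

## 6 CONCLUSION

Averaging with neighbors can remove the cost of heavy-tailed noise in non-smooth weakly convex optimization, provided that large samples are not cut off by a local projection first. On $d$-dimensional tori this happens exactly when $p\ge(d+4)/(d+2)$. The ring, with critical index $5/3$, is the worst case among connected networks with weights bounded below.

Our lower bounds concern the laws (P) and (Q) with constant parameters, and do not apply to all distributed algorithms. We have not shown that the last term of (9) is necessary, and we have not treated time-varying graphs.

## APPENDIX

### A Proof of Lemma 1

(a) Let $\phi\in\mathbb R^N$ have zero sum. Let $\mathcal E(\phi)$ be the sum of $(\phi_j-\phi_l)^2$ over the edges of the underlying undirected graph. The matrix $A^\top A$ is symmetric and doubly stochastic, and its entries on these edges are at least $\eta^2$. Hence
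$$\|\phi\|^2-\|A\phi\|^2=\sum_{j<l}[A^\top A]_{j,l}(\phi_j-\phi_l)^2\ge\eta^2\mathcal E(\phi).$$

Let $M=\max_j|\phi_j|$. Take a simple path from a node attaining $M$ to a node where $\phi$ vanishes or has the opposite sign. Telescoping $\phi$ along the path and applying the Cauchy–Schwarz inequality gives $M^2\le N\mathcal E(\phi)$. Thus $\|\phi\|^2\le N^2\mathcal E(\phi)$ and $1-\lambda^2\ge\eta^2/N^2$, which proves the bound on the gap.

Next telescope $\phi|\phi|$ along the same path. Since $\big|a|a|-a'|a'|\big|\le|a-a'|(|a|+|a'|)$, we get $M^2\le2\|\phi\|\,\mathcal E(\phi)^{1/2}$.

Apply this to $\phi=A^t\delta_j-\mathbf 1/N$, and put $m_t=\|\phi\|^2$. Since $\sum_l|\phi_l|\le2$, we have $m_t\le2M$, and so $\mathcal E(\phi)\ge m_t^3/64$. Therefore $m_{t+1}\le m_t(1-\eta^2m_t^2/64)$. As long as $m_{t+1}>0$, this gives $m_{t+1}^{-2}\ge m_t^{-2}+\eta^2/32$. Since $m_0\le1$,
$$m_t\le(1+\eta^2t/32)^{-1/2}\le(6/\eta)(1+t)^{-1/2}.$$
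For $t\ge1$ we have $m_t=\|W^t\delta_j\|^2$, and $\pi(0)=1$. This proves (a).

(b) The torus has the same $\lambda$ as the ring, so (a) gives the gap. For $t\le\ell^2$, the product structure and (a) give
$$\pi(t)\le\big(18(1+t)^{-1/2}+1/\ell\big)^d\le C(1+t)^{-d/2}.$$
For $t>\ell^2$,
$$\pi(t)\le\lambda^{2(t-\ell^2)}\pi(\ell^2)\le C\ell^{-d}\exp(-ct/\ell^2)\le C(1+t)^{-d/2}.$$

(c) Let $t/2\le r\le t$. Since $A$ is symmetric, the Cauchy–Schwarz inequality gives
$$[A^r]_{i,j}\le\pi(\lfloor r/2\rfloor)+1/N\le C/V .$$
By Chebyshev's inequality, the $r$-step walk from $i$ ends within distance $2\sqrt{dt}$ of $i$ in every coordinate with probability at least $3/4$. This region has at most $C'V$ nodes, where $C'$ depends only on $d$.

The entries of row $i$ that are at least $1/(4C'V)$ therefore have total mass at least $1/2$. Hence there are at least $V/(2C)$ of them. There are at least $t/2$ choices of $r$, which proves (c). □

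### B Proof of Lemma 2

We drop the indices. The condition $b\le L/4$ implies $\tau\ge8L$. Since $\|G\|\le\tau/2$,
$$\|g-\hat g\|=(\|g\|-\tau)_+\le\|g-G\|\,\mathbf 1\{\|g-G\|>\tau/2\}\le(\tau/2)^{1-p}\|g-G\|^p .$$
Hence $\|B\|\le b$ and $\|U\|\le6L$.

Clipping is the projection onto a ball that contains $G$, so $\|\hat g-G\|\le\|g-G\|$. After centering, $\mathbb E_k\|e\|^p\le(2L)^p$. The moment bound now follows from Jensen's inequality when $r\le p$, and from $\|e\|\le2\tau$ when $r>p$. □

### C Proof of Lemma 3

**Decomposition.** Let $t(a)$ be the smallest minimizer in the definition of $\Theta(a)$. Since $\Theta(a)\le a^2$, we have $t(a)\le a/L$, so only finitely many values occur below. Define
$$I^t_{j,s}=\mathbf 1\{t(\|e_{j,s}\|)=t\},\qquad m^t_{j,s}=\mathbb E_s[e_{j,s}I^t_{j,s}],\qquad e^t_{j,s}=e_{j,s}I^t_{j,s}-m^t_{j,s},$$
and set $e^t_s=0$ for $s<0$. Then $e_s=\sum_te^t_s$, and each $e_s^t$ is centered given $\mathcal F_s$. Terms with different times $s$, or different agents $j$, are orthogonal in $L^2$. The definition of $\Lambda$ gives, for each $s$,
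$$\sum_tLt\,\mathbb E|e^t_s|_1\le2\Lambda,\qquad \sum_t\mathbb E|W^te^t_s|_2^2\le\sum_t\pi(t)\,\mathbb E|e_s^t|_2^2\le\Lambda. \tag{C.1}$$

By (6), $D_{k+1}=W(D_k-\alpha U_k-\alpha e_k)$ and $D_0=0$. Hence $D_k=\alpha(Y_k+Z_k)$, where
$$Z_k=-\sum_t\sum_{s=k-t}^{k-1}W^{k-s}e^t_s,\qquad Y_k=-\sum_{s=0}^{k-1}W^{k-s}U_s-\sum_t\sum_{s<k-t}W^{k-s}e^t_s .$$

**The array $Z_k$.** Every power of $W$ has operator norm at most $2$ for both $|\cdot|_1$ and $|\cdot|_\infty$. Each $e^t_s$ appears in exactly $t$ of the arrays $Z_k$. By (C.1),
$$\sum_{k<T}L\,\mathbb E|Z_k|_1\le4T\Lambda. \tag{C.2}$$

**The array $Y_k$.** Put $R_k=\sum_tW^te^t_{k-t}$. Then $Y_0=0$ and $Y_{k+1}=W(Y_k-U_k-R_k)$. Since $(2-\lambda)\lambda^2\le1$,
$$(2-\lambda)|Y_{k+1}|_2^2\le|Y_k-U_k-R_k|_2^2 .$$
Expanding the square and summing over $k$ gives
$$\sum_{k<T}\Big(2\langle U_k,Y_k\rangle_N+(1-\lambda)|Y_k|_2^2\Big)\le\sum_{k<T}\Big(72L^2+2|R_k|_2^2-2\langle Y_k,R_k\rangle_N\Big). \tag{C.3}$$
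The summands of $R_k$ belong to different times, so (C.1) gives $\sum_{k<T}\mathbb E|R_k|_2^2\le T\Lambda$.

It remains to bound the cross term. Fix $t$ and let $s=k-t\ge0$. The array $e^t_s$ is orthogonal to $U_r$ for $r\le s$, and to all noise terms from other times. Therefore
$$-\mathbb E\langle Y_k,W^te^t_s\rangle_N=\sum_{s<r<k}\mathbb E\langle W^{k-r}U_r,W^te^t_s\rangle_N+\sum_{t'<t}\mathbb E\langle W^te^{t'}_s,W^te^t_s\rangle_N .$$
The first sum is at most $24Lt\,\mathbb E|e^t_s|_1$.

For $t'\ne t$, the indicators $I^{t'}_{j,s}$ and $I^t_{j,s}$ have disjoint supports, so
$$\mathbb E_s\langle e^{t'}_{j,s},e^t_{j,s}\rangle=-\langle m^{t'}_{j,s},m^t_{j,s}\rangle .$$
By independence across agents and $\|W^t\delta_j\|\le1$, the second sum is at most
$$\frac1N\sum_j\mathbb E\sum_{t'<t}\|m^{t'}_{j,s}\|\,\|m^t_{j,s}\| .$$
Also $\sum_t\|m^t_{j,s}\|\le\mathbb E_s\|e_{j,s}\|\le2L$. Summing over $t$ and over $s<T$, and using (C.1), we obtain
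$$-\sum_{k<T}\mathbb E\langle Y_k,R_k\rangle_N\le T(48\Lambda+2L^2).$$

The expectation of (C.3) is therefore at most $T(76L^2+98\Lambda)$. Finally,
$$\frac1\alpha\langle U_k,D_k\rangle_N\le\langle U_k,Y_k\rangle_N+6L|Z_k|_1,$$
and (C.2) completes the proof. □

### D Proof of Lemma 4

We drop the index $k$. Let $\hat x$ be the proximal point of $\bar x$, and write $S=S(\bar x)$. Since $v_i-\hat x=\mu w+D_i$, the left side of the claim equals $\frac1N\sum_i\langle H_i,v_i-\hat x\rangle$.

Write $w=s+\omega$ as in (3), and choose $s_i\in\partial f_i(\hat x)$ by Assumption 4. Let $\omega'$ be $\omega$ clipped at level $2L$. We first show that
$$\langle s+\omega',w\rangle\ge S. \tag{D.1}$$
This is clear if $\omega'=\omega$. Otherwise, let $\omega^\circ=\omega/\|\omega\|$. Then $w=(s+\omega')+a\omega^\circ$ with $a>0$, and $\langle s+\omega',\omega^\circ\rangle\ge L$. Hence
$$\langle s+\omega',w\rangle\ge L\|s+\omega'\|+La\ge L\|w\|,$$
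which proves (D.1).

Since $\bar D=0$ and $\|s_i-s\|\le2L$, (D.1) gives
$$\frac1N\sum_i\langle s_i+\omega',v_i-\hat x\rangle=\mu\langle s+\omega',w\rangle+\frac1N\sum_i\langle s_i-s,D_i\rangle\ge\mu S-\zeta|y|_2-2L|z|_1. \tag{D.2}$$

Next we use three facts:

- $\|G_i-s_i-\omega'\|\le4L$.
- $\langle\nu_i,v_i-\hat x\rangle\ge\|v_i-u_i\|$, by the projection inequality.
- $\langle\omega',u_i-\hat x\rangle\le0$, because $\omega'$ is normal to $\Omega$ at $\hat x$.

Together with (2), they yield
$$\langle H_i-s_i-\omega',v_i-\hat x\rangle\ge\langle G_i-s_i-\omega',u_i-\hat x\rangle\ge\langle G_i-s_i,u_i-\hat x\rangle\ge-\psi(\|u_i-\hat x\|), \tag{D.3}$$
where $\psi(r)=\min\{\rho r^2,2Lr\}$.

The function $\psi$ is nondecreasing and $4L$-Lipschitz on $[0,\infty)$. By (5) and the nonexpansiveness of $\mathcal P_\Omega$,
$$\|u_i-\hat x\|\le\mu\sqrt S+\|y_i\|+\|z_i\| .$$
Using $\mu\rho\le1/4$, we get
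$$\psi(\|u_i-\hat x\|)\le\frac\mu2S+2\rho\|y_i\|^2+4L\|z_i\| .$$
Averaging (D.3) over $i$ and adding (D.2) proves the lemma. □

### E Proofs of Theorems 1 and 2

By Lemma 2 and (7), Lemma 3 applies with $\Lambda=8C_AL^2(\tau/L)^{(p_d-p)_+}$. The network average satisfies $\bar x_{k+1}=\bar x_k-\alpha(\bar U_k+\bar e_k)$. Using independence across agents, we have
$$\sum_{k<T}\mathbb E\,\mathcal W_k\le CT\Gamma,\qquad \mathbb E_k\|\bar U_k+\bar e_k\|^2\le36L^2+\frac{4L^2(\tau/L)^{2-p}}N\le C\Gamma. \tag{E.1}$$

**Proof of Theorem 1.** We have $\varphi_\mu(x^0)\le f(x^0)$ and $\varphi_\mu\ge\inf_\Omega f$. Summing (4) along the averages therefore gives
$$\frac1T\sum_{k<T}\mathbb E\langle\bar U_k,w_k\rangle\le\frac\Delta{\alpha T}+\frac{C\alpha\Gamma}\mu. \tag{E.2}$$

Apply Lemma 4 with $y=\alpha Y_k$ and $z=\alpha Z_k$. To pass from $H_k$ to $U_k=H_k+B_k$, use
$$|\langle\bar B_k,w_k\rangle|\le b\|w_k\|\le\tfrac14S(\bar x_k)+b^2,\qquad |\langle B_k,D_k\rangle_N|\le\alpha b|Y_k|_2+\alpha L|Z_k|_1 .$$
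The first estimate is Young's inequality when $\|w_k\|\le L$, and follows from $b\le L/4$ otherwise.

The step size condition gives $2\rho\alpha\le(1-\lambda)/4$ and
$$\alpha(\zeta+b)|Y_k|_2\le\alpha\frac{1-\lambda}4|Y_k|_2^2+\frac{2\alpha\zeta^2}{1-\lambda}+\mu b^2 .$$
Collecting terms,
$$\mu\langle\bar U_k,w_k\rangle\ge\frac\mu4S(\bar x_k)-2\mu b^2-\frac{2\alpha\zeta^2}{1-\lambda}-\alpha\mathcal W_k .$$
Together with (E.1) and (E.2), this proves (8).

For (9), take $\tau=(8/\varepsilon)^{1/(p-1)}$, so that $b=\varepsilon/4$. With $C$ as in (8), take
$$\alpha=\min\Big\{\frac{1-\lambda}2,\ \frac{\varepsilon^2}{4C\big(\Gamma+\zeta^2/(1-\lambda)\big)}\Big\}.$$
Then $S_T\le\varepsilon^2$ for $T\ge16/(\alpha\varepsilon^2)$. The bound (9) follows because
$$\Gamma\le C(p,C_A)\Big(1+\varepsilon^{1-\frac\theta{p-1}}+\frac{\varepsilon^{1-\frac1{p-1}}}N\Big).\qquad\square$$

**Proof of Theorem 2.** Let $x^*$ minimize $f$ on $\Omega$. We have $\|G_{i,k}+B_{i,k}\|\le4L$ and $\langle\nu_{i,k},v_{i,k}-x^*\rangle\ge\|v_{i,k}-u_{i,k}\|$. Hence
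$$\langle U_{i,k},v_{i,k}-x^*\rangle\ge\langle G_{i,k}+B_{i,k},u_{i,k}-x^*\rangle\ge f(u_{i,k})-f(x^*)-bD_\Omega .$$
The average of the left side over $i$ is $\langle\bar U_k,\bar x_k-x^*\rangle+\langle U_k,D_k\rangle_N$. Expanding $\|\bar x_{k+1}-x^*\|^2$ and using (E.1) gives
$$\sum_{k<T}\mathbb E\langle\bar U_k,\bar x_k-x^*\rangle\le\frac{D_\Omega^2}{2\alpha}+C\alpha T\Gamma .$$
Since $\langle U_k,D_k\rangle_N\le\alpha\mathcal W_k$, (E.1) completes the proof. □

### F Proof of Theorem 3

Put $\kappa=2\varepsilon$, which we take to be sufficiently small. Fix $(\alpha,\tau,T)$ such that the law under consideration achieves $S_T\le\varepsilon^2$ on all normalized instances.

Except in Step 2, we use the instance
$$f(x)=\kappa x+x_-,\qquad x^0=1/\kappa,\qquad g_{i,k}=\chi_{i,k}-\mathbf 1\{v_{i,k}<0\}. \tag{F.1}$$
Here the $\chi_{i,k}$ are i.i.d. with mean $\kappa$. We take $\Omega=[0,\infty)$ for (P) and $\Omega=\mathbb R$ for (Q). The instance is normalized if $\mathbb E|\chi-\kappa|^p\le1$.

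All noise variables below are bounded, and only finitely many iterations matter. Intersecting $\Omega$ with a large enough box therefore changes neither the iterates nor their proximal points.

Call a time $k<T$ *good* if $|\bar x_k|<\kappa$. For (F.1), $|x|\ge\kappa$ implies $S(x)\ge\kappa^2=4\varepsilon^2$. So every normalized instance of the form (F.1) must satisfy
$$\mathbb E\,\#\{\text{good times}\}\ge3T/4. \tag{F.2}$$

**Step 1: the threshold is large.** This step uses the familiar bias of clipping; compare [20]. Let $J_*=(64\kappa)^{-1/(p-1)}\ge1$. Let $\chi$ take each of the values $4J_*$ and $-2J_*$ with probability $\kappa/(2J_*)$, and be zero otherwise. Then $\mathbb E\chi=\kappa$ and
$$\mathbb E|\chi-\kappa|^p\le2^p\,\mathbb E|\chi|^p\le64\kappa J_*^{p-1}=1 .$$

Suppose that $\tau\le2J_*$. Then the clipped variable $\hat\chi$ is symmetric. Clipping on $\mathbb R$ is monotone, and projection onto $[0,\infty)$ never decreases a state. Hence
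$$\bar x_k\ge x^0-\frac\alpha N\sum_{s<k}\sum_i\hat\chi_{i,s}.$$
So $\bar x_k\ge x^0$ with probability at least $1/2$ for each $k$, which contradicts (F.2). Therefore $\tau>2J_*$.

**Step 2: the step size is small.** On $\Omega=\mathbb R^2$, take the noise-free instance
$$f(x)=\max\{\kappa|x^{(1)}|,|x^{(2)}|\},\qquad x^0=(\kappa,2\kappa^2).$$
By Step 1, no clipping occurs. Suppose that $\alpha\ge4\kappa^2$. Then the first coordinate stays at $\kappa$, while the second alternates between $2\kappa^2$ and $2\kappa^2-\alpha$.

The function $f$ is a norm with $f(x)\ge\kappa\|x\|/\sqrt2$. Its subgradients at nonzero points thus have norm at least $\kappa/\sqrt2$. If the proximal point of an iterate is nonzero, (3) gives $\|\nabla\varphi_\mu\|\ge\kappa/\sqrt2$ at that iterate. If it is zero, then $\|\nabla\varphi_\mu\|=\|\bar x_k\|\ge\kappa$. So $S_T\ge2\varepsilon^2$, a contradiction. Therefore $\alpha<4\kappa^2$.

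**Step 3: the horizon is long.** Take $\chi\equiv\kappa$ in (F.1). Then $\bar x_k\ge1/\kappa-\alpha\kappa k$, so a good time can exist only if $\alpha T\ge1/(2\kappa^2)$. With Step 2, this gives
$$\frac1{4\kappa}<\frac\kappa\alpha\le2\kappa^3T. \tag{F.3}$$
In particular, $T\ge\kappa^{-4}/8$.

**Step 4: a bound on the upward force.** Let $K\ge64$ be a constant, and let $J\ge1$ satisfy $J/N\le C\kappa/\alpha$. Both are chosen in Steps 5 and 6. Suppose that
$$K\kappa J^{p-1}\le1. \tag{F.4}$$
Put $\beta=K\kappa/J\le1$ and $\chi=\kappa+e$. Here $e$ takes each of the values $\pm J$ with probability $\beta/2$ and is zero otherwise. By (F.4), the instance is normalized and $J\le J_*$. Since $|g_{i,k}|\le J+1<\tau$, no clipping occurs. Therefore
$$\bar x_{k+1}=\bar x_k-\alpha\kappa-\alpha\bar e_k+\alpha q_k,$$
where
$$q_k=\frac1N\sum_i\Big(\chi_{i,k}-\frac{v_{i,k}}\alpha\Big)_+\in[0,J+1]\quad\text{for (P)},$$
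$$q_k=\frac1N\,\#\{i:v_{i,k}<0\}\in[0,1]\quad\text{for (Q)}.$$

Let $\sigma$ be the last good time, with $\sigma=0$ if there is none. Since $\bar x_\sigma\le x^0$, every sample path satisfies
$$\sum_{k<\sigma}q_k\le\kappa T+\max_{m\le T}\Big|\sum_{k<m}\bar e_k\Big| .$$
By Doob's inequality and (F.3), the maximum has expectation at most
$$2\sqrt{TK\kappa J/N}\le C\sqrt K\,\kappa^2T\le\kappa T .$$
Hence
$$\mathbb E\sum_{k<\sigma}q_k\le2\kappa T. \tag{F.5}$$
The remaining steps show that (F.2) and (F.5) are incompatible, so (F.4) must fail.

**Step 5: proof of (a).** Take $K=64$ and $J=2\kappa/\alpha$. At a good time,
$$\mathbb E_kq_k\ge\frac\beta2\Big(J-\frac{\bar x_k}\alpha\Big)\ge\frac{\beta J}4=16\kappa .$$
By (F.2), the sum of $q_k$ over good times has expectation at least $12\kappa T$.

This sum is also at most $\sum_{k<\sigma}q_k+J+1$. By (F.3) and (F.5), its expectation is at most $3\kappa T$. So (F.4) fails, which means $J>J_*$. By (F.3),
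$$T\ge\frac J{4\kappa^3}\ge c\,\kappa^{-3-\frac1{p-1}}.$$

**Step 6: proof of (b).** With $c_1$ from Lemma 1(c), take
$$t=\lceil8\kappa/\alpha\rceil,\qquad h=\alpha t,\qquad V=\min\{N,t^{d/2}\},\qquad J=\frac{3tV}{c_1},\qquad K=\frac{576}{c_1^2}.$$
By (F.3), we have $2/\kappa\le t\le9\kappa/\alpha$ and $t+1\le\kappa T$. Also $h\ge8\kappa$ and $J/N\le C\kappa/\alpha$. We let the recursion continue beyond time $T$.

Call a good time $k$ *low* if $[A^tv_k]_i\le h$ for at least half of the agents, and *high* otherwise. Both events belong to $\mathcal F_k$.

*Low times.* Since $g_{i,k}\ge e_{i,k}-1$,
$$v_{i,k+t}\le[A^tv_k]_i+h-\alpha\Xi_i,\qquad \Xi_i=\sum_{r=1}^t\sum_j[A^r]_{i,j}\,e_{j,k+t-r}.$$
The sum $\Xi_i$ is independent of $\mathcal F_k$. By Lemma 1(c), at least $c_1tV$ of its terms have absolute value at least $3t$ whenever they are nonzero. The probability that one of them is nonzero is at least
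$$1-\exp(-\beta c_1tV)=1-\exp(-192\kappa)\ge96\kappa .$$

Condition on the set of nonzero terms, and select one such large term. With probability at least $1/4$, it is positive and the sum of the other terms is nonnegative. Thus $\mathbb P(\Xi_i\ge3t)\ge24\kappa$.

If $[A^tv_k]_i\le h$ and $\Xi_i\ge3t$, then $v_{i,k+t}<0$. Hence $\mathbb E_kq_{k+t}\ge12\kappa$ at every low time. The sum of $q_{k+t}$ over low times is at most $\sum_{k<\sigma}q_k+t+1$, whose expectation is at most $3\kappa T$ by (F.5). Therefore
$$\mathbb E\,\#\{\text{low times}\}\le T/4 .$$

*High times.* In this instance $U_{i,k}=\kappa-\mathbf 1\{v_{i,k}<0\}$ is a nondecreasing function of $v_{i,k}$. So, at all times,
$$\langle U_k,D_k\rangle_N=\frac1N\sum_{i:\,v_{i,k}<0}(\bar x_k-v_{i,k})\ge0 .$$

At a high time, the entries of $A^tv_k$ have mean below $\kappa$, and more than half of them exceed $h$. Their negative parts therefore have mean at least $h/2-\kappa$. By Jensen's inequality and double stochasticity, the same holds for the entries of $v_k$. Since $\bar x_k>-\kappa$,
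$$\langle U_k,D_k\rangle_N\ge h/2-2\kappa\ge\alpha t/4 .$$

Lemma 1(b) gives $\pi(t)J\le Ct$. Thus Lemma 3 applies with
$$\Lambda=\beta\,\Theta(J)\le\beta J\big(t+\pi(t)J\big)\le C\kappa t .$$
It follows that $\frac t4\,\mathbb E\,\#\{\text{high times}\}\le CT(1+\kappa t)$. Since $t\ge2/\kappa$,
$$\mathbb E\,\#\{\text{high times}\}\le C\kappa T\le T/4 .$$

The two estimates contradict (F.2). So (F.4) fails, which means
$$t\min\{N,t^{d/2}\}\ge c\,\kappa^{-1/(p-1)}.$$
Consequently $t\ge c\,\kappa^{-1/(p-1)}/N$ and $t\ge c\,\kappa^{-\theta/(p-1)}$. By (F.3), $T\ge t/(18\kappa^3)$. Together with $T\ge\kappa^{-4}/8$, this proves (b).

**Step 7: proof of (c).** For exact averaging, $[A^r]_{i,j}=1/N$ and $\pi(r)=0$ for all $r\ge1$. Step 6 applies with $V=N$ and $c_1=1$, and gives $tN\ge c\,\kappa^{-1/(p-1)}$. The conclusion follows as before. □

### G Proof of Corollary 1

Normalized instances have $\zeta=0$.

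(a) By Lemma 1(b), the last term of (9) is at most $18\ell^2\varepsilon^{-2}$. In the stated range of $\ell$, it is dominated by the first two terms. So (9) matches Theorem 3(b).

For small $\varepsilon$, the side $\ell=\lceil\varepsilon^{-\theta/(2(p-1))}\rceil$ lies in this range. Since $\theta d/2=1-\theta$, it gives $N\ge\varepsilon^{-(1-\theta)/(p-1)}$. The third term of (9) is then at most the second. The matching lower bound holds for every $\ell$ by Theorem 3(b). Finally, $\theta/(p-1)\le1$ is equivalent to $p\ge p_d$.

(b) Apply (9) with $d=1$, using Lemma 1(a). For $p\ge5/3$, the second term is at most $\varepsilon^{-4}$. For $N\le1/\varepsilon$, the last term is at most $2\eta^{-2}\varepsilon^{-4}$. This gives the stated bound. Exact averaging has the same order, by Theorem 3(c) and (9).

Since $1/(p-1)\le3/2$, the choice $N=\lceil\varepsilon^{-1/2}\rceil$ gives the order $\varepsilon^{-4}$.

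Now let $p<5/3$. On a ring of any size, Theorem 3(b) gives $T_{\rm Q}\ge c\,\varepsilon^{-3-2/(3(p-1))}$, which is of larger order than $\varepsilon^{-4}$. So no number of agents restores the noise-free order.

It remains to compare with the displayed bound of (b). At $N=\lfloor1/\varepsilon\rfloor$, that bound has order $\varepsilon^{-4}+\varepsilon^{-2-1/(p-1)}$. For $4/3<p<5/3$ this is of smaller order than the ring lower bound, so the displayed bound fails within the stated range of $N$. For $p\le4/3$, the ring falls behind exact averaging only once $N\varepsilon^{1/(3(p-1))}\to\infty$. For these $p$, the failure of the first claim of (b) is therefore meant, and proved, only for rings of that larger size. □
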